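# Half the Discount Rate Is the Sharp Growth Threshold for Enforcing Transversality by Convex Regularization in Concave Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a concave economy may grow before regularization ceases to be a reliable substitute for its transversality condition. We study deterministic, continuous-time models with discount rate $r$. The methods we consider minimize a penalty on the state and co-state paths, subject to the laws of motion on $[0,T]$. If the first two derivatives of the solution grow at an exponential rate below $r/2$, the minimum norm Matérn-1/2 path converges to it on compact intervals as $T\to\infty$. No steady state is required. At the rate $r/2$, no convex penalty works for all economies. We construct fourteen concave three-sector economies with the following property: for every horizon and every convex penalty common to them, in one economy a path violating transversality is penalized no more than any accurate path. Finally, without concavity the Matérn-1/2 method can fail even when the solution is unique and bounded.

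## 1 Introduction

This paper asks how far the minimum norm approach to infinite-horizon models can be extended. Ebrahimi Kahou, Perla, and Pleiss (2024), henceforth EPP, discard the transversality condition. They impose the laws of motion on a window $[0,T]$ and choose the path whose derivative has the smallest kernel norm. Their consistency theorem holds $T$ fixed. The passage to an infinite horizon is argued informally, under the assumption that the solution is bounded.

Boundedness excludes sustained growth and the rising prices of scarce resources. One might hope that it is only a convenience, or that a better kernel would remove it. We show that in concave economies it can be relaxed to growth at any rate below half the discount rate. At that rate the guarantee fails for every kernel, and for every other convex penalty on states and co-states that is not tailored to the economy. In this sense the kernel chosen by EPP is already the best possible.

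*Related Work.* Ebrahimi Kahou et al. (2024) give evidence that neural networks select paths satisfying transversality. Scheidegger and Surbek (2026) prove that in concave problems the first-order conditions suffice when stocks and nonnegative shadow values stay bounded. They also document training runs that overaccumulate capital. The failures in this paper occur at global minimizers, with the laws of motion satisfied exactly.

Our convergence proof uses the monotonicity identity for concave-convex Hamiltonians of Rockafellar (1976) and Cass and Shell (1976). The number $r/2$ is familiar from linearized models, whose roots are symmetric about it (Kurz, 1968). Our lower bound treats transversality as a complementarity condition. Cottle and Veinott (1972) and Mangasarian (1976) identified special complementarity problems that can be solved by minimizing a linear function over the feasible set. We build economies from prescribed prices and quantities, in the spirit of Varian (1984). We know of no earlier lower bound for enforcing transversality that covers all convex penalties.

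*Contributions.* We prove the following.

- **Convergence below the threshold:** in a concave economy whose solution has kernel norm $O(e^{gT})$, with $0\le g<r/2$, the error on any fixed interval is $O(Te^{-(r/2-g)T})$ for every bounded kernel (Theorem 2).
- **A matching lower bound:** at $g=r/2$, no common convex penalty on states and co-states is consistent on all of fourteen fixed concave economies (Theorem 3).
- **Large losses above the threshold:** in a two-resource model, the Matérn-1/2 method can waste almost all of one resource, even with nonnegativity imposed (Proposition 6).
- **The role of concavity:** uniqueness, boundedness, and exponential divergence of all other paths do not make that method consistent (Theorem 7).

*Structure.* Section 2 describes the economies. Section 3 defines the methods and states the two main theorems. Section 4 gives two further counterexamples, and Section 5 concludes. The longer proofs are in the appendices.

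## 2 Setup

*Problem class.* Let $x(t)\in\mathbb R^M$ be the state, $\mu(t)\in\mathbb R^M$ the co-state, and $z=(x,\mu)$. We maximize out the controls and write $H$ for the resulting current-value Hamiltonian. The laws of motion and the transversality condition are

$$\dot x=H_\mu(x,\mu),\qquad \dot\mu=r\mu-H_x(x,\mu),\qquad x(0)=x_0, \tag{1}$$

$$\lim_{t\to\infty}e^{-rt}\,x(t)\odot\mu(t)=0. \tag{2}$$

Here $r>0$ and $\odot$ is the componentwise product. Vector inequalities are also componentwise.

**Assumption 1 (Concave economy).** $H$ is $C^2$ on a product $\mathcal X\times\mathcal M$ of open convex sets. It is concave in $x$, and $H_{\mu\mu}$ is positive definite.

A *trajectory* is a path in $\mathcal X\times\mathcal M$ satisfying (1). A *solution* is a nonnegative trajectory on $[0,\infty)$ satisfying (2). A *non-solution* is a trajectory on $[0,\infty)$ violating (2).

*Example.* The neoclassical growth model with logarithmic utility has $H=\mu(f(x)-\delta x)-\log\mu-1$ on $(0,\infty)^2$. It satisfies Assumption 1 whenever $f$ is concave and $C^2$.

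### 2.1 Separation of Trajectories

Fix a trajectory $z^*$ on $[0,\infty)$. For another trajectory $z$, write $\Delta z=z-z^*$ and
$$m(t)=e^{-rt}\,\Delta x(t)\cdot\Delta\mu(t).$$

**Lemma 1 (Separation).** *Under Assumption 1, $m$ is nondecreasing and $m(0)=0$. If $\Delta\mu(0)\ne0$, then $m(t)>0$ for $t>0$. For each $\tau>0$ there are $C,\eta>0$ such that every trajectory on $[0,T]$, with any $T\ge\tau$, satisfies:*

*(a) $\min_{[0,\tau]}|\Delta\mu|\le C\big(\sqrt{m(T)}+m(T)\big)$;*

*(b) if $m(T)\le\eta$, then $\max_{[0,\tau]}|\Delta z|\le C\sqrt{m(T)}$.*

*Proof.* See Appendix A. ∎

For nonnegative paths,
$$\Delta x\cdot\Delta\mu\le x\cdot\mu+x^*\cdot\mu^*. \tag{3}$$
Two solutions therefore have $m(T)\to0$. By Lemma 1(b), a concave economy has at most one solution.

### 2.2 Key Insight

If stocks and prices both grow more slowly than $e^{rt/2}$, then (2) holds. A growth bound is a convex restriction, so a norm can enforce it.

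At the critical rate, suppose $x(t)\approx Ae^{rt/2}$ and $\mu(t)\approx\zeta e^{rt/2}$. Condition (2) becomes $A\odot\zeta=0$, which is not convex: an average of paths satisfying it can violate it. We will arrange for each economy in a finite family to have a non-solution that is an average of the family's solutions. A convex penalty then fails in the economy whose solution it penalizes most.

## 3 Method

### 3.1 Penalties

Let $k$ be a kernel and $\mathcal H_T$ its reproducing kernel Hilbert space on $[0,T]$. EPP minimize
$$J_T(z)^2=\sum_{i=1}^{2M}\|\dot z_i\|_{\mathcal H_T}^2,$$
subject to the initial condition and the laws of motion at $N$ training points. We set $J_T=\infty$ when a component of $\dot z$ lies outside $\mathcal H_T$. For their Matérn-1/2 kernel $k(s,t)=e^{-|s-t|/\ell}$, the standard formula for the norm gives

$$J_T(z)^2=\frac{|\dot z(0)|^2+|\dot z(T)|^2}{2}+\frac1{2\ell}\int_0^T\big(|\dot z|^2+\ell^2|\ddot z|^2\big)\,dt. \tag{4}$$

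Except in Corollary 4, we grant the method unlimited data, so that it minimizes over exact trajectories on $[0,T]$.

More generally, a *penalty* is a function $\Omega:C^1([0,T];\mathbb R^{2M})\to(-\infty,\infty]$. It is *quasiconvex* if its value at any convex combination of paths is at most the largest of their values. All convex penalties qualify, including:

- norms of nonstationary or matrix-valued kernels;
- norms of paths that have been divided by a prescribed trend;
- any of these plus $P_T$, where $P_T=0$ on nonnegative paths and $P_T=\infty$ otherwise.

Given a solution $z^*$, call a path *$\varepsilon$-accurate* if $|\mu(0)-\mu^*(0)|\le\varepsilon$.

**Definition 1.** A family of penalties $(\Omega_T)$ is *consistent* for an economy if, for every $\varepsilon>0$ and all large $T$, some $\varepsilon$-accurate trajectory has a strictly smaller penalty than every trajectory that is not $\varepsilon$-accurate.

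When minimizers exist, this says exactly that their initial co-states all converge to $\mu^*(0)$.

### 3.2 Consistency Below the Threshold

**Theorem 2 (Consistency).** *Let a concave economy have a solution $z^*$, and let $k(t,t)\le1$ for all $t$. Suppose $J_T(z^*)\le C_0e^{gT}$ for $T\ge1$, where $C_0>0$ and $0\le g<r/2$. For every $\tau>0$ there is $C$ such that, for all large $T$, every trajectory with $J_T(z)\le J_T(z^*)$ satisfies*
$$\max_{0\le t\le\tau}|z(t)-z^*(t)|\le C\,Te^{-(r/2-g)T}.$$
*In particular, $(J_T)$ and $(J_T+P_T)$ are consistent.*

*Proof.* The reproducing property gives $|\dot z(t)|\le J_T(z)$. Hence $\Delta z$ changes by at most $R=2C_0Te^{gT}$ between any two times in $[0,T]$. Since $\Delta x(0)=0$, we have $|\Delta x(T)|\le R$. Lemma 1(a) gives $|\Delta\mu(T)|\le R+C(1+m(T))$. Therefore
$$m(T)\le e^{-rT}R\,\big(R+C+Cm(T)\big).$$
As $R\to\infty$ and $Re^{-rT}\to0$, this yields $m(T)\le4R^2e^{-rT}$ for large $T$. The right side tends to zero, so Lemma 1(b) applies. ∎

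By (4), the hypothesis holds for the Matérn-1/2 kernel whenever $\dot z^*$ and $\ddot z^*$ are $O(e^{gt})$ with $0<g<r/2$. The solution may converge, cycle, or grow. No bound on the initial co-state is imposed.

### 3.3 Impossibility at the Threshold

**Theorem 3 (Lower bound for convex penalties).** *For every $r>0$ there are $\varepsilon>0$ and fourteen concave economies with the following properties.*

1. *They have $M=3$ and real-analytic Hamiltonians. They share the discount rate, the initial state, and logarithmic utility.*
2. *Economy $n$ has a solution $z_n^*$. This path and each of its derivatives are $O(e^{rt/2})$.*
3. *Economy $n$ has a positive non-solution $w_n$ that is not $\varepsilon$-accurate.*
4. *For every $T>0$ and every quasiconvex penalty $\Omega$, there is an $n$ such that*
$$\Omega(w_n)\le\Omega(z)\quad\text{for every $\varepsilon$-accurate trajectory $z$ of economy $n$.}$$

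*Consequently, no family $(\Omega_T)$ of quasiconvex penalties is consistent for all fourteen economies.*

*Proof.* See Appendix B. ∎

The penalty may depend on the horizon, the discount rate, the growth rate, and the entire list of economies. It may not depend on which of them is being solved. Some such restriction is needed, since the distance to the solution is itself a convex penalty.

For kernel norms the failure is strict, and it persists with finite data.

**Corollary 4 (Finite training sets).** *Fix $T>0$ and a continuous kernel with $e^{\pm rt/2}\in\mathcal H_T$, such as any Matérn kernel. Let $\hat z_N$ minimize $J_T$ over all paths that satisfy the initial condition and obey the laws of motion at $N$ training points. Suppose the largest gap that these points leave in $[0,T]$ tends to zero. Then in one of the fourteen economies, $|\hat\mu_N(0)-\mu^*(0)|>\varepsilon$ for all large $N$.*

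*Proof.* See Appendix B. ∎

The lower bound requires both convexity and more than one sector.

**Proposition 5.** *Let a concave economy have a solution, with any rate of growth.*

*(a) The nonconvex penalties $x(T)\cdot\mu(T)+P_T$ are consistent.*

*(b) If $M=1$, the convex penalties $\mu(0)+P_T$ are consistent.*

*Proof.* Let $z\ne z^*$ be a trajectory whose penalty is at most that of $z^*$. It is nonnegative on $[0,T]$. In case (a), inequality (3) gives $m(T)\le2e^{-rT}x^*(T)\cdot\mu^*(T)$.

In case (b), $\Delta\mu(0)<0$, so $m(t)>0$ for $t>0$. Thus $\Delta\mu$ and $\Delta x$ are both negative for $t>0$. Nonnegativity of $z$ then gives $m(T)\le e^{-rT}x^*(T)\mu^*(T)$.

Both bounds tend to zero by (2), and Lemma 1(b) applies. ∎

## 4 Results

We now examine the Matérn-1/2 norm in two models. The first shows how large the error can be above the threshold. The second shows that Theorem 2 fails without concavity.

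### 4.1 A Model with Two Resources

*Model.* A planner maximizes $\int_0^\infty e^{-rt}\,3(c_1c_2)^{1/3}dt$ subject to
$$\dot x=(r-g)x-c,\qquad x\ge0,\qquad x_0=(1,S),$$
where $0<g\le r$ and $S>\sqrt2$. The case $g=r$ describes exhaustible resources. The Hamiltonian $H=(r-g)\,x\cdot\mu+1/(\mu_1\mu_2)$ satisfies Assumption 1 on $\mathbb R^2\times(0,\infty)^2$.

The trajectories are indexed by $B=c(0)/(r+2g)\in(0,\infty)^2$:
$$x(t)=(x_0-B)e^{(r-g)t}+Be^{-3gt},\qquad\mu(t)=\zeta e^{gt},\qquad\zeta_i=\frac{(c_1(0)c_2(0))^{1/3}}{c_i(0)}.$$
The limit in (2) is $(x_0-B)\odot\zeta$, so the solution has $B=(1,S)$.

**Proposition 6.** *For the Matérn-1/2 kernel, minimizers of $J_T+P_T$ exist. As $T\to\infty$, they satisfy $B\to(1,S)$ if $g<r/2$, and $B\to(1,\sqrt2)$ if $g>r/2$.*

*Proof.* Nonnegativity on $[0,T]$ means $B\le x_0/(1-e^{-(r+2g)T})$. On this set $J_T$ is continuous, and it tends to infinity as $B_1B_2\to0$. Hence minimizers exist. Theorem 2 covers $g<r/2$.

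Let $g>r/2$. The co-states contribute $\gamma_T|\zeta|^2$ to $J_T^2$, where $\gamma_T$ is of exact order $e^{2gT}$. The states contribute $O(Te^{2(r-g)T})=o(\gamma_T)$, uniformly over feasible $B$. With $\phi=B_2/B_1$, we obtain
$$J_T^2/\gamma_T=\big((r+2g)B_1\big)^{-2/3}\big(\phi^{2/3}+\phi^{-4/3}\big)+o(1).$$
The function of $\phi$ has its unique minimum at $\sqrt2$ and diverges at $0$ and $\infty$. Feasibility gives $B_1\le1+o(1)$, and $(1,\sqrt2)$ is feasible. So minimizers have $B_1\to1$ and $\phi\to\sqrt2$. ∎

*Results.* Above the threshold, the method hoards the second resource because doing so lowers the price of the first. In the limit a fraction $1-\sqrt2/S$ of that resource is never used. Welfare is $(\sqrt2/S)^{1/3}$ times its optimal value, a ratio that tends to zero as $S$ grows.

### 4.2 A Bounded Model Without Concavity

EPP allow general systems $\dot x=F$, $\dot\mu=r\mu-\mu\odot G$, which need not come from a concave Hamiltonian. Our definitions extend to these systems verbatim.

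**Theorem 7.** *For every $r>0$ there is a smooth system of this form, with $M=3$, that has the following properties.*

1. *$F$, $G$, and their derivatives are bounded wherever all co-states are bounded below by a positive constant.*
2. *For every $x_0>0$, exactly one trajectory satisfies (2). Its components are bounded above and away from zero. Every other trajectory has $|\mu(t)|=e^{(2r+o(1))t}$.*
3. *Fix $x_0=(3,2,1)$ and any lengthscale $\ell$. For all large $T$, some positive non-solution with $\mu(0)\in[1,2]^3$ has a strictly smaller Matérn-1/2 norm than every $\tfrac12$-accurate trajectory.*

*Proof.* See Appendix C. ∎

Items 1 and 2 supply Assumptions 1 and 2 of EPP, with regularity read away from $\mu_i=0$, as their asset pricing example also requires. The theorem does not contradict their fixed-horizon result. It shows that those assumptions do not justify letting the horizon grow.

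### 4.3 Future Directions

We do not know whether Theorem 3 holds with two sectors. It also leaves open the performance of nonconvex penalties, such as norms of logarithms or the implicit bias of deep networks.

## 5 Conclusion

In concave economies, the minimum norm principle remains valid when the solution grows at any rate below half the discount rate. At that rate transversality becomes a complementarity condition. No common convex penalty on states and co-states can then enforce it throughout the class.

## Appendix A: Proof of Lemma 1

Convexity in $\mu$ and concavity in $x$ make the following quantities nonnegative:
$$\begin{aligned}
b_1&=H(x^*,\mu)-H(z^*)-H_\mu(z^*)\cdot\Delta\mu,\\
b_2&=H(x,\mu^*)-H(z)+H_\mu(z)\cdot\Delta\mu,\\
b_3&=H(z^*)+H_x(z^*)\cdot\Delta x-H(x,\mu^*),\\
b_4&=H(z)-H_x(z)\cdot\Delta x-H(x^*,\mu).
\end{aligned}$$
By (1),
$$e^{rt}\dot m=\big(H_\mu(z)-H_\mu(z^*)\big)\cdot\Delta\mu-\big(H_x(z)-H_x(z^*)\big)\cdot\Delta x=b_1+b_2+b_3+b_4.$$
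Also $m(0)=0$, and $b_1>0$ whenever $\Delta\mu\neq0$. This proves the first assertions and gives
$$\int_0^\tau(b_1+b_2)\,dt\le e^{r\tau}m(T). \tag{5}$$

Choose $\rho>0$ so that the compact tube
$$\{(x,\mu):|x-x^*(t)|\le\rho\text{ and }|\mu-\mu^*(t)|\le\rho\text{ for some }t\in[0,\tau]\}$$
lies in the domain. On the tube, the eigenvalues of $H_{\mu\mu}$ lie in some interval $[2a,2a']$ with $a>0$. Constants below depend only on $H$, $r$, $z^*$, and $\tau$.

*Part (a).* Taylor's theorem gives $b_1\ge a|\Delta\mu|^2$ when $|\Delta\mu|\le\rho$. Convexity along rays then gives $b_1\ge a\rho|\Delta\mu|$ otherwise. Hence $|\Delta\mu|\le C(\sqrt{b_1}+b_1)$. Integrate over $[0,\tau]$, and apply (5) and the Cauchy–Schwarz inequality.

*Part (b).* Put $d=\dot x-H_\mu(x,\mu^*)$. While $|\Delta x|\le\rho$, convexity and Taylor's theorem give, for $|v|\le\rho$,
$$H(x,\mu^*)-b_2+\dot x\cdot v\le H(x,\mu^*+v)\le H(x,\mu^*)+H_\mu(x,\mu^*)\cdot v+a'|v|^2.$$
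Thus $b_2\ge d\cdot v-a'|v|^2$. Optimizing over $v$ gives $|d|\le C(\sqrt{b_2}+b_2)$.

Now $|\Delta\dot x|\le C|\Delta x|+|d|$. If $m(T)\le1$, Gronwall's inequality and (5) give $|\Delta x|\le C\sqrt{m(T)}$ for as long as $|\Delta x|\le\rho$. For small $\eta$, this bound therefore holds on all of $[0,\tau]$.

By (a), $|\Delta z(t_0)|\le C\sqrt{m(T)}$ at some $t_0\in[0,\tau]$. The vector field in (1) has bounded derivative on the tube. Decrease $\eta$ if necessary, and apply Gronwall's inequality forward and backward from $t_0$. The path stays in the tube and satisfies (b). ∎

## Appendix B: Proofs of Theorem 3 and Corollary 4

We take $r=2$. For general $r$, multiply the Hamiltonian by $r/2$, which only rescales time.

*The economies.* Let $Y\subset\mathbb R^3$ and $\Theta\subset(0,\infty)^3$ be solid ellipsoids. The set $Y$ contains the possible net outputs of three goods. Each $\theta\in\Theta$ is an input bundle that yields one unit of consumption. The planner maximizes $\int_0^\infty 2e^{-2t}\log c\,dt$ subject to
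$$\dot x=x+y-c\theta,\qquad y\in Y,\qquad\theta\in\Theta,\qquad x\ge0,\qquad x_0=(4,4,4).$$
Put $\sigma(\mu)=\max_{y\in Y}\mu\cdot y$ and $\pi(\mu)=\min_{\theta\in\Theta}\mu\cdot\theta$. Up to a constant,
$$H(x,\mu)=x\cdot\mu+\sigma(\mu)-2\log\pi(\mu).$$
Here $\mathcal X=\mathbb R^3$, and $\mathcal M$ is the open convex cone $\{\pi>0\}$.

Each of $\sigma$ and $-\pi$ is a linear function plus the square root of a positive definite quadratic form. So $H$ is analytic, and
$$H_{\mu\mu}=D^2\sigma-\frac{2D^2\pi}{\pi}+\frac{2\nabla\pi\nabla\pi^{\top}}{\pi^2}$$
is a sum of positive semidefinite matrices. The first has kernel $\mathbb R\mu$. The last is positive on that line, because $\nabla\pi\cdot\mu=\pi$. Thus Assumption 1 holds.

The co-state equation is $\dot\mu=\mu$. Solving the state equation, we find that the trajectory with $\mu(0)=\zeta$ is
$$x(t)=x_0+A(e^t-1)-B(1-e^{-t}),\qquad\mu(t)=\zeta e^t, \tag{6}$$
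where
$$B=\nabla\pi(\zeta)/\pi(\zeta),\qquad A+B=x_0+\nabla\sigma(\zeta). \tag{7}$$
For any $p=(A,B,\zeta)\in\mathbb R^9$, write $z_p$ for the path (6). The map $p\mapsto z_p$ is affine and does not depend on the economy.

Call $p$ *admissible* if $A\ge0$, $\zeta\ge0$, $B\in(0,3)^3$, and $\zeta\cdot B=1$. In that case $z_p$ is nonnegative, its stocks exceed one, and the limit in (2) is $A\odot\zeta$.

Call admissible points $p$ and $p'$ *compatible* if
$$\begin{gathered}(\zeta\cdot B')(\zeta'\cdot B)>1,\\ \zeta\cdot(A+B)>\zeta\cdot(A'+B'),\\ \zeta'\cdot(A'+B')>\zeta'\cdot(A+B).\end{gathered} \tag{8}$$

The proof proceeds through three lemmas.

**Lemma 8.** *Let $h,h'\in\mathbb R^3$ be linearly independent, and suppose $h\cdot(v-v')>0$ and $h'\cdot(v'-v)>0$. Every neighborhood of the segment $[v,v']$ contains a solid ellipsoid on which $u\mapsto h\cdot u$ is maximized at $v$ and $u\mapsto h'\cdot u$ is maximized at $v'$.*

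*Proof.* Define
$$\xi_1(u)=\frac{h\cdot(u-v')}{h\cdot(v-v')},\qquad\xi_2(u)=\frac{h'\cdot(u-v)}{h'\cdot(v'-v)}.$$
Complete these to affine coordinates with a function $\xi_3$. By subtracting a combination of $\xi_1$ and $\xi_2$, we may assume that $\xi_3$ vanishes at $v$ and $v'$. These points then have coordinates $(1,0,0)$ and $(0,1,0)$.

For $R>0$, the solid ellipsoid
$$\xi_1^2+\xi_2^2+R\big((\xi_1+\xi_2-1)^2+\xi_3^2\big)\le1$$
contains both points and satisfies $\xi_1,\xi_2\le1$. It shrinks to $[v,v']$ as $R\to\infty$. ∎

**Lemma 9.** *If $p$ and $p'$ are compatible, then $z_p$ and $z_{p'}$ are trajectories of one economy of the above form.*

*Proof.* The vectors $\zeta$ and $\zeta'$ are nonzero and nonnegative. The last two inequalities in (8) prevent them from being proportional. Apply Lemma 8 with
$$h=\zeta,\quad h'=\zeta',\quad v=A+B-x_0,\quad v'=A'+B'-x_0.$$
This gives $Y$ with $\nabla\sigma(\zeta)=v$ and $\nabla\sigma(\zeta')=v'$.

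By the first inequality in (8), we can choose $\lambda$ with $1/(\zeta'\cdot B)<\lambda<\zeta\cdot B'$. Lemma 8 then applies with
$$h=-\zeta,\quad h'=-\zeta',\quad v=B,\quad v'=B'/\lambda.$$
It gives $\Theta\subset(0,\infty)^3$ with $\nabla\pi(\zeta)=B$ and $\nabla\pi(\zeta')=B'/\lambda$. Hence $\pi(\zeta)=1$ and $\pi(\zeta')=1/\lambda$. Both points satisfy (7). ∎

**Lemma 10.** *There are admissible points $p_1,\dots,p_{14}$, each with $A\odot\zeta=0$, such that each $p_n$ is compatible with a point $p_n'$ in the interior of $\operatorname{conv}\{p_1,\dots,p_{14}\}\subset\mathbb R^9$.*

*Proof.* Let $e_1,e_2,e_3$ be the standard basis. For each permutation $(i,j,k)$ of $(1,2,3)$ and each $a\in\{0,8\}$, set
$$B^{ijk}=e_i+\tfrac12e_j+\tfrac52e_k,\qquad p_a^{ijk}=(ae_j,\;B^{ijk},\;e_i).$$
These twelve points are admissible and have $A\odot\zeta=0$.

*Compatible points.* For $0\le u\le\frac12$, consider the convex combination
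$$q^{ijk}(u)=\tfrac12\,p_0^{kij}+u\,p_8^{ikj}+(\tfrac12-u)\,p_0^{ijk}.$$
Its components are
$$A'=8u\,e_k,\qquad B'=\tfrac34e_i+(\tfrac32+2u)e_j+(\tfrac74-2u)e_k,\qquad\zeta'=\tfrac12(e_i+e_k).$$
Thus $\zeta'\cdot B'=\frac54-u$, and $q^{ijk}(\frac14)$ is admissible. It is compatible with both $p_0^{ijk}$ and $p_8^{ijk}$, since in either case (8) reads
$$\tfrac34\cdot\tfrac74>1,\qquad1>\tfrac34,\qquad2>\tfrac74.$$

*Full dimension.* The differences $p_8^{ijk}-p_0^{ijk}$ span all directions in $A$. The differences $p_0^{ijk}-p_0^{ikj}$ span the directions in $B$ with zero sum. Varying $i$ then supplies the directions in $\zeta$ with zero sum. So the affine span of the twelve points is
$$\Big\{\textstyle\sum_iB_i=4,\ \sum_i\zeta_i=1\Big\}.$$
Add the two points
$$\big(0,\;B^{123}+\delta e_2,\;e_1\big),\qquad\big(0,\;B^{123}/(1+\delta),\;(1+\delta)e_1\big).$$
For small $\delta>0$ they are admissible, and they are compatible with $q^{123}(\frac14)$ because (8) is strict. The first violates only the equation for $B$, and the second violates the equation for $\zeta$. The fourteen points therefore span $\mathbb R^9$ affinely.

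*Interior points.* Let $o$ be an interior point of their convex hull. For $0<\alpha<1$, each point $(1-\alpha)q^{ijk}(u)+\alpha o$ is interior. Its value of $\zeta'\cdot B'$ is smooth in $(u,\alpha)$ and equals $\frac54-u$ at $\alpha=0$. By the implicit function theorem, this value equals one at some $u(\alpha)$ that tends to $\frac14$ as $\alpha\to0$.

The other admissibility conditions hold throughout the hull, and (8) persists for small $\alpha$. These interior points are the required $p_n'$. ∎

*Proof of Theorem 3.* Let economy $n$ be given by Lemma 9 for the pair $(p_n,p_n')$. Set $z_n^*=z_{p_n}$ and $w_n=z_{p_n'}$. Then $z_n^*$ is the solution, and items 1 and 2 follow from the construction and (6). The hull lies in the nonnegative orthant, so its interior points have $A>0$ and $\zeta>0$. Hence $w_n$ is a positive non-solution.

Choose $\rho>0$ so that the closed ball of radius $\rho$ about each $p_l'$ lies in the hull. Suppose $|\tilde p_n-p_n|\le\rho$ for all $n$. For every unit vector $h$ and every $l$,
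$$\max_n h\cdot\tilde p_n\ \ge\ \max_n h\cdot p_n-\rho\ \ge\ h\cdot p_l'.$$
By the separating hyperplane theorem, $p_l'\in\operatorname{conv}\{\tilde p_1,\dots,\tilde p_{14}\}$.

Let $\zeta_n$ and $\zeta_n'$ be the price components of $p_n$ and $p_n'$. Choose $\varepsilon>0$ so that, for each $n$, the closed $\varepsilon$-ball about $\zeta_n$ has three properties:

- it lies in the cone $\mathcal M$ of economy $n$;
- the continuous map $\zeta\mapsto(A,B,\zeta)$ given by (7) sends it to within $\rho$ of $p_n$;
- it contains none of the $\zeta_l'$.

The last requirement can be met because $\zeta_l'>0$, while $\zeta_n$ has zero components. It gives item 3. Since $p\mapsto z_p$ is affine, we have also shown:

> (∗) If $z_n$ is any $\varepsilon$-accurate trajectory of economy $n$, for $n=1,\dots,14$, then every $w_l$ is a convex combination of $z_1,\dots,z_{14}$ and differs from each of them.

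Suppose item 4 fails for some $T$ and $\Omega$. Then each economy has an $\varepsilon$-accurate trajectory $z_n$ with $\Omega(z_n)<\Omega(w_n)$. Choose $l$ to maximize $\Omega(z_l)$. Quasiconvexity and (∗) give $\Omega(w_l)\le\Omega(z_l)$, a contradiction.

Finally, given $(\Omega_T)$, some index $n$ satisfies item 4 for arbitrarily large $T$. The family is not consistent for that economy. ∎

*Remarks.* Some optimal prices in this construction are zero, but that is inessential. With $\mathbf 1=(1,1,1)$, replacing $H$ by $H(x,\mu-\mathbf 1)+r\mathbf 1\cdot x$ adds one to every co-state and preserves the argument.

The penalty may also depend on the net output $y=A+B-x_0$ and on the inputs $c\theta=2Be^{-t}$, since both are affine in $p$. The argument does not cover penalties on $c$ itself, which would give access to the planner's objective.

*Proof of Corollary 4.* The assumption on the kernel makes $J_T$ finite on all paths (6). The map $p\mapsto\dot z_p$ is linear and injective, so $p\mapsto J_T(z_p)^2$ is strictly convex.

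Suppose each economy had an $\varepsilon$-accurate trajectory $z_n$ with $J_T(z_n)\le J_T(w_n)$. For $l$ maximizing $J_T(z_l)$, strict convexity and (∗) would give $J_T(w_l)<J_T(z_l)$, a contradiction. So in some economy $n$,
$$J_T(w_n)<J_T(z)\quad\text{for every $\varepsilon$-accurate trajectory $z$.} \tag{9}$$

We finish with the compactness argument for kernel collocation (Chen et al., 2021). The path $w_n$ is feasible for every training set, so $J_T(\hat z_N)\le J_T(w_n)$. Suppose infinitely many $\hat z_N$ are $\varepsilon$-accurate. Along a subsequence, their initial values converge and their derivatives converge weakly in $\mathcal H_T^6$. Bounded subsets of $\mathcal H_T$ are equicontinuous, so the paths converge in $C^1$ to an $\varepsilon$-accurate path $z$. Weak lower semicontinuity gives $J_T(z)\le J_T(w_n)$.

Because the training points become dense, the limit satisfies $\dot\mu=\mu$. Its co-state therefore stays in the open cone $\mathcal M$, and the state equation also passes to the limit. So $z$ is a trajectory, contradicting (9). ∎

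## Appendix C: Proof of Theorem 7

The solution in this example cycles forever, so its squared norm grows linearly in $T$. Certain non-solutions pause for a very long time before they resume their divergence.

*Construction.* Write $q=\mu-\mathbf 1$, and choose three smooth objects:

- a vector field $v$ with compact support in $(0,\infty)^2$ that traverses the unit circle about $(2,2)$ at unit speed;
- a nondecreasing function $\beta$ equal to zero on $(-\infty,\frac12]$ and to one on $[1,\infty)$;
- a function $\omega:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$.

Let $f_0$ be the vector field
$$(\dot x_1,\dot x_2)=v(x_1,x_2),\qquad\dot x_3=2rq_1\beta'(q_1),\qquad\dot q=2rq.$$
It conserves $I=x_3-\beta(q_1)$. For numbers $\delta_n\in(0,1)$ chosen below, set $s=1$ when $q_1\le1$, and otherwise set
$$s=1-\sum_{n\ge2}(1-\delta_n)\,\omega(\log q_1-n^4)\,e^{-(I-1/n)^2}.$$
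The bands $|\log q_1-n^4|\le1$ are disjoint, so $0<s\le1$. Each derivative of $s$ is bounded, independently of the $\delta_n$.

The model is $\dot z=sf_0$. Thus $F=s\,(v,\,2rq_1\beta'(q_1))$ and $G_i=r-2rs(\mu_i-1)/\mu_i$. This gives item 1.

*Uniqueness and divergence.* Trajectories follow the orbits of $f_0$ with the clock $\tau(t)=\int_0^ts$. In particular $q(t)=q(0)e^{2r\tau(t)}$. We have $\tau(t)\le t$, and $\tau(t)\to\infty$ because $s$ is continuous and positive. For $x_0>0$, the state stays in a compact subset of $(0,\infty)^3$.

If $q_1(0)\le0$, then $\tau(t)=t$. Otherwise, the conserved value $I$ satisfies $|I-1/n|\ge1/n$ for all large $n$. In band $n$ we then have $s\ge1-e^{-1/n^2}\ge1/(2n^2)$, so crossing it takes time $O(n^2)$. That band is reached when $\tau$ is of order $n^4$. Hence $t=\tau+O(\tau^{3/4})$.

Every trajectory with $q(0)\ne0$ therefore has $|\mu(t)|=e^{(2r+o(1))t}$ and violates (2). The remaining trajectory has $\mu\equiv\mathbf 1$ and satisfies (2). This proves item 2.

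*Accurate trajectories.* Fix $x_0=(3,2,1)$. A $\frac12$-accurate trajectory has $q_1(0)\le\frac12$, so $I=1$. Consequently $|\dot z|\ge s\ge s_0:=1-e^{-1/4}$ at all times. By (4),
$$J_T(z)^2\ge s_0^2\,T/(2\ell). \tag{10}$$

*Cheaper non-solutions.* For $n\ge2$, let $z_n$ be the trajectory with $q_2(0)=q_3(0)=0$ and with $q_1(0)\in(\frac12,1)$ chosen so that $\beta(q_1(0))=1-1/n$. It is a positive non-solution with $I=1/n$.

Along $z_n$ we have $s=\delta_n$ whenever $|\log q_1-n^4|\le\frac12$. So $\log q_1\le n^4+\frac12$ at least until time $T_n=1/(2r\delta_n)$. Up to that time, $z_n$ lies in a compact set that depends only on $n$. Since $\dot z=sf_0$ and $\ddot z=D(sf_0)\dot z$, we have on $[0,T_n]$
$$|\dot z_n|+|\ddot z_n|\le C_ns,\qquad\int_0^{T_n}s^2\,dt\le\tau(T_n)\le\frac{n^4+2}{2r}.$$
It follows from (4) that
$$J_T(z_n)^2\le(1+\ell+\ell^{-1})K_n\qquad\text{for }T\le T_n.$$
The constants $C_n$ and $K_n$ depend neither on $\ell$ nor on the sequence $(\delta_j)$.

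Now choose that sequence so that $T_n$ increases to infinity and $T_n\ge nK_{n+1}$. For $T_n<T\le T_{n+1}$,
$$J_T(z_{n+1})^2\le(1+\ell+\ell^{-1})\,T/n.$$
For large $n$ this is strictly below the bound in (10), which proves item 3. ∎
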